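# Comparing Large Covariance Matrices by the Multiplier Bootstrap: A Short Proof of Validity via Exchangeability

Claude

*Autonomous unpublished manuscript*

**Summary.** Chang, Zhou, Zhou and Wang (2017) showed that a bootstrap $L_\infty$-test for the equality of two large covariance matrices has the correct asymptotic size under any dependence among the variables. We give a short proof of their theorem with the same hypotheses and the same uniformity in the level. Up to a negligible error, the test statistic is a bootstrap replicate whose multipliers all equal one. A single Lindeberg replacement turns these ones into normal variables, so the statistic is asymptotically exchangeable with any fixed number of replicates. This identifies every moment of the bootstrap $p$-value. No Gaussian approximation theorem, Gaussian comparison inequality or comparison of quantiles is used. The only nontrivial probability bound quoted without proof is Bernstein's inequality.

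**Key words:** Covariance matrix; Exchangeability; High dimension; Hypothesis testing; Lindeberg method; Multiplier bootstrap.

## 1. Introduction

Whether two populations share a covariance matrix is a basic question in genomics, where a change in covariance can signal altered co-regulation of genes. The number of variables $p$ is often far above the sample sizes, and the variables may be strongly dependent. A useful test must hold its level without a model for that dependence.

Li and Chen (2012) studied a test based on the Frobenius norm, which suits dense alternatives. For sparse alternatives, Cai et al. (2013) used the largest studentized entrywise difference and derived an extreme value limit under restrictions on the correlations. Chang et al. (2017) calibrated the same statistic by the Gaussian multiplier bootstrap. Their main theorem shows that those restrictions can then be dropped.

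The established route to such theorems is due to Chernozhukov et al. (2013, 2017); see Belloni et al. (2018) for estimated summands. Besides linearization and anti-concentration, it has four steps:

1. A high-dimensional central limit theorem replaces the statistic by a Gaussian maximum.
2. The covariance matrix of that Gaussian vector, which here has order $p^4$ entries, is estimated uniformly.
3. A Gaussian comparison inequality transfers this estimate to distribution functions.
4. The random critical value is bracketed by deterministic quantiles.

Later work gives sharper bounds and relative errors (Chernozhukov et al., 2022, 2026; Chernozhukov and Chetverikov, 2026; Wu et al., 2026). Deng and Zhang (2020) avoid the Gaussian approximation. They compare the bootstrap and sampling distribution functions directly, by a randomized Lindeberg interpolation, and then pass to quantiles.

In this paper we compare neither distribution functions nor quantiles. We compute only the probability that the statistic exceeds $B$ of its own replicates. Steps 2–4 disappear, and Step 1 is reduced to one Taylor expansion, with no truncation of the summands.

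Several ingredients are borrowed. The closest precedent is Deng and Zhang (2020), who exploit the exact agreement of the low-order moments of a summand and its multiplied version. Studying a resampling scheme through the unconditional joint law of its replicates goes back to Hoeffding (1952). Bücher and Kojadinovic (2019) developed this for statistics with a limit law, which need not exist here. Chernozhukov and Chetverikov (2026) stack independent copies into one long vector to obtain relative error bounds. The rank argument is that of Monte Carlo tests (Dwass, 1957). The smooth maximum and the stability of its weights are used as in Chatterjee (2005) and Chernozhukov et al. (2013). Lemma 1 below is a known type of bound (Nazarov, 2003; Chernozhukov et al., 2015), and its proof uses their decomposition by the maximizing coordinate. Our contribution is the way these pieces are combined.

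Section 2 describes the test and states the theorems. Section 3 explains the new argument, and Section 4 discusses its scope. Complete proofs are in the Appendix.

## 2. The testing procedure

### 2.1 The $L_\infty$-statistic

Let $\mathbf X_1,\dots,\mathbf X_n$ and $\mathbf Y_1,\dots,\mathbf Y_m$ be independent random samples from the laws of $\mathbf X,\mathbf Y\in\mathbb R^p$. These laws have means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and covariance matrices $\boldsymbol\Sigma_1=(\sigma_{1,k\ell})$, $\boldsymbol\Sigma_2=(\sigma_{2,k\ell})$ with positive diagonals. The null hypothesis is $H_0:\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$. Put $N=n+m$, and let $j=(k,\ell)$ range over the $d=p(p+1)/2$ pairs with $k\le\ell$.

For the first sample, define
$$
\hat\sigma_{1,j}=\frac1n\sum_{i=1}^n(X_{ik}-\bar X_k)(X_{i\ell}-\bar X_\ell),\qquad
e_{1,ij}=(X_{ik}-\bar X_k)(X_{i\ell}-\bar X_\ell)-\hat\sigma_{1,j}.
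$$
Then $\hat s_{1,j}=n^{-1}\sum_i e_{1,ij}^2$ estimates $s_{1,j}=\operatorname{Var}\{(X_k-\mu_{1k})(X_\ell-\mu_{1\ell})\}$. Define the analogous quantities for the second sample, and set
$$
v_j^2=\frac{s_{1,j}}n+\frac{s_{2,j}}m,\qquad
\hat v_j^2=\frac{\hat s_{1,j}}n+\frac{\hat s_{2,j}}m,\qquad
\hat t_j=\frac{\hat\sigma_{1,j}-\hat\sigma_{2,j}}{\hat v_j}.
$$
The test statistic is $\widehat T=\max_j|\hat t_j|$.

### 2.2 The bootstrap critical value

The procedure of Chang et al. (2017) can be written as follows.

(I) Draw $g\sim N(0,I_N)$ independently of the data.

(II) Compute $\widehat T^\dagger=\max_j|a_j^{\mathsf T}g|$, where
$$
a_j=\frac1{\hat v_j}\Big(\frac{e_{1,1j}}n,\dots,\frac{e_{1,nj}}n,\,-\frac{e_{2,1j}}m,\dots,-\frac{e_{2,mj}}m\Big)^{\mathsf T}.\tag{2.1}
$$

(III) With $\mathbb P_g$ denoting probability given the data, let $c_\alpha=\inf\{t:\mathbb P_g(\widehat T^\dagger>t)\le\alpha\}$. The test is $\Psi_\alpha=I(\widehat T>c_\alpha)$.

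Each $a_j$ is a unit vector. If $\hat v_j=0$, we put $\hat t_j=0$ and $a_j=(1,0,\dots,0)^{\mathsf T}$. Lemma 3 shows that this convention does not affect Theorem 1.

### 2.3 Theoretical properties

The dimension and the two laws may change with $n$, but the constants $K,r,\kappa,c$ below may not.

**(C1)** For some $r\ge4$ and all $k$, $(\mathbb E|X_k|^{2r})^{1/r}\le K\sigma_{1,kk}$ and $(\mathbb E|Y_k|^{2r})^{1/r}\le K\sigma_{2,kk}$.

**(C2)** For some $\kappa>0$ and all $k$, $\mathbb E\exp(\kappa X_k^2/\sigma_{1,kk})\le K$ and $\mathbb E\exp(\kappa Y_k^2/\sigma_{2,kk})\le K$.

**(C3)** For some $c>0$ and all $k\le \ell$, $s_{1,k\ell}\ge c\,\sigma_{1,kk}\sigma_{1,\ell\ell}$ and $s_{2,k\ell}\ge c\,\sigma_{2,kk}\sigma_{2,\ell\ell}$.

**(C4)** Both $n/m$ and $m/n$ are bounded.

**Theorem 1** (Chang et al., 2017). *Assume (C3) and (C4). Assume also either (C1) with $p=O(n^{r/2-1-\delta})$ for some $\delta>0$, or (C2) with $\log p=o(n^{1/7})$. Then, as $n,m\to\infty$,*
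$$
\sup_{0<\alpha<1}\big|\mathbb P_{H_0}(\Psi_\alpha=1)-\alpha\big|\to0 .
$$

For completeness we also prove their power result. Let $\mathcal M(\gamma)$ be the set of alternatives with $\max_j|\sigma_{1,j}-\sigma_{2,j}|/v_j\ge\gamma(\log p)^{1/2}$.

**Theorem 2** (Chang et al., 2017). *Assume (C3), (C4) and either (C1) or (C2). Fix $\alpha\in(0,1)$ and $\gamma>2$. Then $\inf_{\mathcal M(\gamma)}\mathbb P(\Psi_\alpha=1)\to1$ as $n,m,p\to\infty$.*

*Remark 1.* The original statement of Theorem 2 has upper bounds on $p$, which are not needed. It leaves implicit that $p\to\infty$, without which the standardized signal could stay bounded.

## 3. The new argument

Let $\widehat T_1^\dagger,\widehat T_2^\dagger,\dots$ be replicates computed from the same data with independent multipliers. Let $U=\mathbb P_g(\widehat T^\dagger\le\widehat T)$, which is one minus the bootstrap $p$-value. The replicates are i.i.d. given the data, so
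$$
\mathbb E\,U^B=\mathbb P\Big(\widehat T\ge\max_{1\le b\le B}\widehat T_b^\dagger\Big).\tag{3.1}
$$
The $B$th moment of the uniform law on $[0,1]$ is $1/(B+1)$. Theorem 1 therefore reduces to the following statement.

**Proposition 1.** *Under $H_0$ and the hypotheses of Theorem 1, the probability in (3.1) tends to $1/(B+1)$ for each fixed $B\ge1$.*

The proof has three steps.

(I) There are independent centered vectors $\xi_i\in\mathbb R^d$ such that $\widehat T$ is close to $|\sum_i\xi_i|_\infty$ and $\widehat T^\dagger$ is close to $|\sum_ig_i\xi_i|_\infty$.

(II) For independent standard normal multipliers $g_i^{(b)}$, the stacked vectors
$$
\big(\xi_i,\;g_i^{(1)}\xi_i,\dots,g_i^{(B)}\xi_i\big)\qquad\text{and}\qquad\big(g_i^{(0)}\xi_i,\;g_i^{(1)}\xi_i,\dots,g_i^{(B)}\xi_i\big)
$$
have exactly the same mean and covariance. Lindeberg's method therefore lets us replace $\widehat T$ in (3.1) by one more replicate $\widehat T_0^\dagger$.

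(III) Among $B+1$ replicates, each is the largest with probability $1/(B+1)$.

## 4. Conclusion and discussion

We have proved the size theorem of Chang et al. (2017) from three elementary lemmas. Two features keep the proof short. First, we average over data and multipliers together, so second moments match exactly and no covariance between different entries has to be estimated. Second, anti-concentration is needed only for a replicate. Given the data, a replicate is already a maximum of absolute values of standard normal variables.

Like the original statement, our result gives no rate of convergence. It also does not reach the larger dimensions allowed by the finer methods cited in Section 1.

## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The constant $C$ may change from line to line. It depends only on $B$ and the constants in the assumptions, and in Lemma 2 it is absolute.

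### A.1 Gaussian maxima

**Lemma 1.** *Let $g\sim N(0,I_N)$, $a_1,\dots,a_d\in\mathbb R^N$, $M=\max_j|a_j^{\mathsf T}g|$ and $\lambda=\{2\log(2d)\}^{1/2}$.*

*(i) $\mathbb EM\le\lambda\max_j\|a_j\|$.*

*(ii) If all $a_j$ are unit vectors, then $\mathbb P(M\in J)\le\lambda|J|$ for every interval $J$ of length $|J|$.*

*Proof.* (i) By scaling, assume $\max_j\|a_j\|=1$. Jensen's inequality gives $e^{\lambda\mathbb EM}\le\mathbb Ee^{\lambda M}\le2d\,e^{\lambda^2/2}=e^{\lambda^2}$.

(ii) Let $\mathcal A$ be the set of distinct vectors among the $\pm a_j$, and write $M(x)=\max_{a\in\mathcal A}a^{\mathsf T}x$. Fix $t\in\mathbb R$ and $\varepsilon>0$. Let $E_a$ be the set of $x$ for which $M(x)>t$ and $a$ is the unique maximizer. These sets partition $\{M>t\}$ up to a null set.

Moving $x\in E_a$ to $x+\varepsilon a$ raises $a^{\mathsf T}x$ by $\varepsilon$ and raises each competitor by at most $\varepsilon$. So $a$ remains the unique maximizer, and the sets $E_a+\varepsilon a$ are disjoint subsets of $\{M>t+\varepsilon\}$. The move multiplies the normal density by $e^{-\varepsilon M(x)-\varepsilon^2/2}$. Hence
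$$
\mathbb P(M>t+\varepsilon)\ge\mathbb E\big\{e^{-\varepsilon M-\varepsilon^2/2}I(M>t)\big\}\ge\mathbb P(M>t)-\lambda\varepsilon-\varepsilon^2/2,
$$
by $e^{-y}\ge1-y$ and (i). Since $M$ has no atoms, cutting $J$ into $k$ equal pieces gives $\mathbb P(M\in J)\le\lambda|J|+|J|^2/(2k)$. Let $k\to\infty$. ∎

### A.2 The replacement step

For a vector $x$ of any dimension $k$, let $\Lambda(x)=\log\sum_j(e^{x_j}+e^{-x_j})$. Then
$$
|x|_\infty\le\Lambda(x)\le|x|_\infty+\log(2k).\tag{A.1}
$$
For a vector $z=(x,y)$ split into two blocks, let $\Delta(z)=\Lambda(x)-\Lambda(y)$.

**Lemma 2.** *Let $h:\mathbb R\to[0,1]$ be smooth, with $|h'|,|h''|,|h'''|\le\theta\le1$, and put $f=h\circ\Delta$. Let $(V_i,V_i')$, $1\le i\le N$, be independent pairs of random vectors with finite third moments. Suppose that $V_i$ and $V_i'$ have the same mean and covariance for each $i$. Then*
$$
\Big|\mathbb Ef\Big(\sum_iV_i\Big)-\mathbb Ef\Big(\sum_iV_i'\Big)\Big|\le C\sum_i\{\tau(V_i)+\tau(V_i')\},
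$$
*where $\tau(V)=\theta\max_j\mathbb E|V_j|^3+\mathbb P(|V|_\infty>1)$.*

*Proof.* Let $\omega_j(z)$ be $\cosh z_j$ divided by the sum of $\cosh z_l$ over the block containing $j$. Then $\sum_j\omega_j(z)=2$ and $\omega_j(z+v)\le e^{2|v|_\infty}\omega_j(z)$. Fix $z$ and $v$, and put
$$
\varphi(s)=f(z+sv),\qquad A(s)^3=\sum_j\omega_j(z+sv)|v_j|^3 .
$$
Within either block, consider the random variable equal to $\pm v_j$ with probability proportional to $e^{\pm(z_j+sv_j)}$. Its third absolute moment is at most $A(s)^3$. Its mean, variance and third central moment are the first three derivatives in $s$ of that block's $\Lambda$. The $q$th of these is therefore at most $8A(s)^q$ in absolute value, and the chain rule gives
$$
|\varphi^{(q)}(s)|\le C\theta A(s)^q,\qquad q=1,2,3 .
$$

Let $R(z,v)=\varphi(1)-\varphi(0)-\varphi'(0)-\varphi''(0)/2$. If $|v|_\infty\le1$, then $A(s)^3\le e^2A(0)^3$ on $[0,1]$, and Taylor's theorem gives $|R|\le C\theta A(0)^3$. For arbitrary $v$, bounding the terms separately gives
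$$
|R|\le1+C\theta\{A(0)+A(0)^2\}\le C\{1+\theta A(0)^3\}.
$$
Combining the two cases,
$$
|R(z,v)|\le C\theta\sum_j\omega_j(z)|v_j|^3+C\,I(|v|_\infty>1).\tag{A.2}
$$

The vector $Z_i=\sum_{l<i}V_l+\sum_{l>i}V_l'$ is independent of $(V_i,V_i')$. The difference to be bounded telescopes into $\sum_i\mathbb E\{f(Z_i+V_i)-f(Z_i+V_i')\}$. Expand each term about $Z_i$. The terms of order at most two have equal expectations and cancel, leaving $\mathbb E\{R(Z_i,V_i)-R(Z_i,V_i')\}$. By (A.2) and independence, this is at most $C\{\tau(V_i)+\tau(V_i')\}$ in absolute value. ∎

### A.3 Linearization

In Sections A.3–A.5 we assume $H_0$ and the hypotheses of Theorem 1. Put $L=\log(np)$, so that $\lambda\le2L^{1/2}$ for $n\ge2$.

The test is unchanged by shifting either sample or by rescaling a coordinate in both samples. We may thus take $\boldsymbol\mu_1=\boldsymbol\mu_2=0$ and all variances equal to one. Centering preserves (C1) with $4K$ in place of $K$, by Minkowski's inequality. It preserves (C2) with $\kappa/4$ in place of $\kappa$, by $(x-\mu)^2\le2x^2+2\mu^2$ and Jensen's inequality. We keep the same letters for the new constants and write $\sigma_j$ for the common covariance.

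In both regimes the coordinates have bounded eighth moments, and there is a sequence $u=u_n$, eventually at least one, such that
$$
n\,\mathbb P(|\mathbf X|_\infty>u)+m\,\mathbb P(|\mathbf Y|_\infty>u)\to0,\qquad \frac{u^4L^4}{n}\to0,\qquad \frac{L^7}{n}\to0.\tag{A.3}
$$
This follows from a union bound and Markov's inequality:

- Under (C1), take $u=n^{1/4-\delta/(4r)}$, noting that $p\ge1$ forces $\delta<r/2$. The first quantity is $O(np\,u^{-2r})=O(n^{-\delta/2})$. Also $u^4=n^{1-\delta/r}$ and $L=O(\log n)$.
- Under (C2), take $u^2=2L/\kappa$. The first quantity is $O(np\,e^{-2L})=o(1)$. Also $u^4L^4=O(L^6)$ and $L=o(n^{1/7})$.

From here on the two regimes are treated together.

For $j=(k,\ell)$, define $w_j\in\mathbb R^N$ by
$$
w_{ji}=\frac{X_{ik}X_{i\ell}-\sigma_j}{n v_j}\quad(i\le n),\qquad
w_{j,n+i}=-\frac{Y_{ik}Y_{i\ell}-\sigma_j}{m v_j}\quad(i\le m).
$$
By (C3) and (C4), $1/(nv_j)$ and $1/(mv_j)$ are at most $Cn^{-1/2}$. Let $T(x)=\max_j|w_j^{\mathsf T}x|$ for $x\in\mathbb R^N$, and let $\mathbf 1=(1,\dots,1)^{\mathsf T}$.

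**Lemma 3.** *With probability tending to one, no $\hat v_j$ vanishes. Moreover,*
$$
\widehat T=T(\mathbf 1)+o_P(L^{-1/2}),\qquad \widehat T^\dagger=T(g)+o_P(L^{-1/2}).
$$

*Proof.* All stochastic orders below hold for the maximum over the indices involved.

*Sample moments.* Let $\Pi$ be a product of $q\le4$ coordinates of $\mathbf X$, repetitions allowed, and let $\bar\Pi$ be its sample mean. Hölder's inequality gives $\mathbb E\Pi^2\le C$. Replace $\Pi$ by $\Pi\, I(|\mathbf X|_\infty\le u)$. By (A.3), with probability tending to one this changes no sample value. By the Cauchy–Schwarz inequality, it changes the expectation by $o(n^{-1/2})$.

Bernstein's inequality states that the average $\bar\zeta$ of $n$ independent centered variables, bounded by $b$ and with variances at most $\nu$, satisfies
$$
\mathbb P(|\bar\zeta|>t)\le2\exp\{-nt^2/(2\nu+2bt/3)\}.
$$
Apply it with $b=2u^q$ and take a union bound over at most $p^4\le e^{4L}$ products. This gives $\bar\Pi-\mathbb E\Pi=O_P\{(L/n)^{1/2}+u^qL/n\}$. By (A.3),
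$$
\bar\Pi-\mathbb E\Pi=O_P\{(L/n)^{1/2}\}\quad(q\le2),\qquad \bar\Pi-\mathbb E\Pi=o_P(1/L)\quad(q\le4).\tag{A.4}
$$
The same holds for $\mathbf Y$. In particular $w_j^{\mathsf T}\mathbf 1=O_P(L^{1/2})$. Expanding the squares in $\|w_j\|^2$, whose expectation is one, also gives $\|w_j\|=1+o_P(1/L)$.

*The vectors $a_j$.* Let $\hat w_j$ be the vector (2.1) with $v_j$ in place of $\hat v_j$, and put $\rho_j=\|\hat w_j\|=\hat v_j/v_j$. By (A.3) and (A.4),
$$
e_{1,ij}-(X_{ik}X_{i\ell}-\sigma_j)=-\bar X_kX_{i\ell}-\bar X_\ell X_{ik}+\bar X_k\bar X_\ell-(\hat\sigma_{1,j}-\sigma_j)=O_P\{u(L/n)^{1/2}\},
$$
and likewise for the second sample. Hence $\|\hat w_j-w_j\|=O_P\{u(L/n)^{1/2}\}=o_P(1/L)$, and so $\rho_j=1+o_P(1/L)$. This proves the first assertion. When $\rho_j>0$ we have $a_j=\hat w_j/\rho_j$, so
$$
\|a_j-w_j\|\le|1-\rho_j|+\|\hat w_j-w_j\|=o_P(1/L).
$$

*The two statistics.* Lemma 1(i), applied given the data, yields
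$$
\mathbb E_g|\widehat T^\dagger-T(g)|\le\lambda\max_j\|a_j-w_j\|=o_P(L^{-1/2}).
$$
The conditional Markov inequality gives the claim for $\widehat T^\dagger$. Finally,
$$
\hat t_j=\frac1{\rho_j}\Big(w_j^{\mathsf T}\mathbf 1-\frac{\bar X_k\bar X_\ell-\bar Y_k\bar Y_\ell}{v_j}\Big)
=w_j^{\mathsf T}\mathbf 1+o_P(L^{-1/2})+O_P(Ln^{-1/2}).
$$
Since $Ln^{-1/2}=o(L^{-1/2})$, the claim for $\widehat T$ follows. ∎

### A.4 Proof of Proposition 1

Let $g^{(0)},\dots,g^{(B)}$ be independent multiplier vectors, with replicates $\widehat T_0^\dagger,\dots,\widehat T_B^\dagger$. Put
$$
D=\widehat T-\max_{1\le b\le B}\widehat T_b^\dagger,\qquad D'=\widehat T_0^\dagger-\max_{1\le b\le B}\widehat T_b^\dagger .
$$
Given the data, the replicates are i.i.d. with a continuous law. Hence $\mathbb P(D'\ge0)=1/(B+1)$. Conditioning also on $g^{(1)},\dots,g^{(B)}$ and applying Lemma 1(ii) to $\widehat T_0^\dagger$ gives
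$$
\Big|\mathbb P(D'\ge t)-\frac1{B+1}\Big|\le2L^{1/2}|t|\qquad\text{for all }t\in\mathbb R.\tag{A.5}
$$

Fix $\eta\in(0,1)$ and let $\beta=L^{3/2}/\eta$. Write $\xi_i=(w_{ji})_j\in\mathbb R^d$ and
$$
V_i=\beta\big(\xi_i,\;g_i^{(1)}\xi_i,\dots,g_i^{(B)}\xi_i\big),\qquad
V_i'=\beta\big(g_i^{(0)}\xi_i,\;g_i^{(1)}\xi_i,\dots,g_i^{(B)}\xi_i\big).
$$
The pairs $(V_i,V_i')$ are independent over $i$. Both vectors have mean zero and covariance $\beta^2I_{B+1}\otimes\mathbb E\xi_i\xi_i^{\mathsf T}$.

Take the first $d$ coordinates as the first block and the other $Bd$ as the second. Set $S=\Delta(\sum_iV_i)$ and $S'=\Delta(\sum_iV_i')$. By (A.1), $S$ differs from $\beta\{T(\mathbf 1)-\max_{b\ge1}T(g^{(b)})\}$ by at most $\log(2Bd)$, which is at most $2L$ for large $n$. The same holds for $S'$ with $g^{(0)}$ in place of $\mathbf 1$. Since $\beta\cdot o_P(L^{-1/2})=o_P(L)$, Lemma 3 shows that with probability tending to one,
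$$
|S-\beta D|\le3L,\qquad|S'-\beta D'|\le3L.\tag{A.6}
$$

Fix a smooth function $H:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a constant $x$, apply Lemma 2 to $h(t)=H(t/L+x)$, with $\theta=C/L$. The two parts of the bound are handled as follows.

- Each coordinate of $V_i$ or $V_i'$ has third absolute moment at most $C\beta^3n^{-3/2}$. These terms contribute at most $C\beta^3/(Ln^{1/2})=C\eta^{-3}(L^7/n)^{1/2}\to0$.
- Suppose that the $i$th observation has maximum norm at most $u$ and that $\max_b|g_i^{(b)}|\le2L^{1/2}$. Then $|V_i|_\infty$ and $|V_i'|_\infty$ are at most $C\beta u^2(L/n)^{1/2}=C\eta^{-1}(u^4L^4/n)^{1/2}$, which is below one for large $n$. By (A.3) and $\mathbb P(|g_i^{(b)}|>2L^{1/2})\le2n^{-2}$, the probabilities of the exceptional events sum over $i$ to $o(1)$.

Therefore
$$
\mathbb EH(S/L+x)-\mathbb EH(S'/L+x)\to0.\tag{A.7}
$$
On the event (A.6),
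$$
H(S/L-3)\le I(D\ge0)\le H(S/L+4),
$$
$$
I(\beta D'\ge7L)\le H(S'/L-3),\qquad H(S'/L+4)\le I(\beta D'\ge-7L).
$$
Taking expectations and using (A.7) with $x=-3$ and $x=4$, we obtain
$$
\mathbb P(D'\ge7L/\beta)-o(1)\le\mathbb P(D\ge0)\le\mathbb P(D'\ge-7L/\beta)+o(1).
$$
Since $7L/\beta=7\eta L^{-1/2}$, (A.5) gives $\limsup|\mathbb P(D\ge0)-1/(B+1)|\le14\eta$. Let $\eta\downarrow0$. ∎

### A.5 Proof of Theorem 1

By (3.1) and Proposition 1, every moment of $U\in[0,1]$ converges to that of the uniform law. Polynomials are dense in $C[0,1]$, so $U$ converges in distribution to that law. The limiting distribution function is continuous, so $\mathbb P(U>1-\alpha)$ and $\mathbb P(U\ge1-\alpha)$ both tend to $\alpha$ uniformly in $\alpha\in(0,1)$.

The function $\widehat F(t)=\mathbb P_g(\widehat T^\dagger\le t)$ is continuous and nondecreasing, so $\widehat F(c_\alpha)=1-\alpha$. Since $U=\widehat F(\widehat T)$,
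$$
\{U>1-\alpha\}\subseteq\{\Psi_\alpha=1\}\subseteq\{U\ge1-\alpha\}.
$$
The theorem follows. ∎

### A.6 Proof of Theorem 2

A union bound gives $\mathbb P_g(\widehat T^\dagger>t)\le2d\,e^{-t^2/2}$. Hence, for every data set,
$$
c_\alpha\le\{2\log(2d/\alpha)\}^{1/2}=\{2+o(1)\}(\log p)^{1/2}.
$$

Choose one pair $j=(k,\ell)$ with $|\sigma_{1,j}-\sigma_{2,j}|/v_j\ge\gamma(\log p)^{1/2}$. After centering, $\hat\sigma_{1,j}$ and $\hat s_{1,j}$ are fixed polynomials in the sample moments of $(X_k,X_\ell)$ of degree at most four. The targets $\sigma_{1,j}$ and $s_{1,j}$ are the same polynomials in the population moments. The standardized coordinates have bounded eighth moments, so Chebyshev's inequality and (C3) give
$$
\hat\sigma_{1,j}-\sigma_{1,j}=O_P\{(s_{1,j}/n)^{1/2}\},\qquad \hat s_{1,j}/s_{1,j}=1+o_P(1),
$$
uniformly over the alternatives. The same holds for the second sample. Thus
$$
\widehat T\ge|\hat t_j|\ge\{\gamma(\log p)^{1/2}-O_P(1)\}\{1+o_P(1)\}.
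$$
Because $\gamma>2$ and $p\to\infty$, this exceeds $c_\alpha$ with probability tending to one, uniformly over $\mathcal M(\gamma)$. ∎
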